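\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Reversing a Transformation of Approach Problems: When the Moment of Approach Can Be Announced}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an autonomous differential game and an auxiliary control system with commuting flows. We give a pointwise condition on their Hamiltonians which is necessary and sufficient for the following property: for every closed terminal set, passing to the controllability set and passing to the solvability set can be done in either order. As a special case we find all autonomous games in which, for every closed cylindrical target, the first player loses nothing by announcing the moment of approach in advance.
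\end{abstract}

\section{Introduction}

In the theory of N.N.~Krasovskii and A.I.~Subbotin \cite{KS} an approach problem is posed either ``at the moment'' or ``by the moment''. The first kind is easier to study, and it is useful to reduce the second to it. For cylindrical targets I.M.~Mitchell, A.M.~Bayen and C.J.~Tomlin \cite{MBT} did so by allowing the first player to freeze the motion. Yu.~Averboukh \cite{Av} extended this to targets which are controllability sets of an auxiliary system commuting with the game. His proof moves all arcs of the auxiliary system to the end of the motion.

Commutation is a symmetric assumption, so one may ask whether these arcs can be moved to the beginning instead. For a single motion they can. In a game, however, the first player would then have to choose them before seeing any action of the opponent. In this paper we determine exactly when this costs him nothing for every closed terminal set. In that case the problem ``by the moment'' is solved by one game ``at the moment'' with the \emph{original} dynamics, followed by an ordinary control problem.

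For a cylindrical target the question is whether the moment of approach can be announced in advance. In the language of reachability analysis, it is whether the backward reachable tube is the union of the backward reachable sets. This is true without an opponent and may fail with one \cite{Mit}; see also \cite{Chen} and the first example in Section 3. The case without an opponent corresponds to the fact that, for Hamiltonians of control type, an infimum of solutions is a solution \cite{BJ}. For linear games, L.S.~Pontryagin's methods \cite{Pon} give capture at an announced moment, and sufficient conditions for the optimality of this moment go back to \cite{GN}. V.N.~Ushakov and his coauthors \cite{UL,UGLL} gave criteria, for a given target, for the stronger property that the bridges ``at the moment'' and ``by the moment'' coincide. Our criterion involves no target and no bridge, and it needs neither linearity nor convexity. We do not assume that the Hamilton--Jacobi semigroups commute, a property studied in \cite{BT,DZ}.

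\section{Definitions and Preliminaries}

On the segment $[0,\vartheta]$, $\vartheta>0$, we consider the game and the auxiliary system
$$\dot x=f(x,u,v),\quad u\in P,\ v\in Q;\qquad\qquad \dot x=g(x,\omega),\quad\omega\in\Omega .$$
Here $x\in\R^n$. The assumptions are those of \cite{Av}, and they are in force throughout.
\begin{enumerate}
\item $P$, $Q$, $\Omega$ are nonempty compact subsets of Euclidean spaces.
\item $f$ and $g$ are continuous, locally Lipschitz in $x$ uniformly in the controls, and have at most linear growth in $x$.
\item The flows $\mathcal F^{\tau'}_{u,v}$ of $f(\cdot,u,v)$ and $\mathcal G^{\tau''}_\omega$ of $g(\cdot,\omega)$ commute for all $u,v,\omega$ and $\tau',\tau''\ge0$.
\end{enumerate}
The first player chooses $u$ and uses counterstrategies. The second chooses $v$ and uses positional strategies. The Isaacs condition is not required.

Let $E\subset[0,\vartheta]\times\R^n$ be closed, with sections $E[t]$. We write $\cW(E)$ for the solvability set of the $E$-approach problem in the game. We write $\cC(E)$ for the set of positions from which some slide (relaxed) control brings the auxiliary system to $E$. For a closed $F\subset\R^n$ put $M^*=\{\vartheta\}\times F$.

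In the \emph{transformed game} the first player decides at each instant whether the state obeys $f$ or $g$. The Hamiltonians of the three systems are
$$H(x,p)=\max_{v\in Q}\min_{u\in P}\ip{p}{f(x,u,v)},\qquad G(x,p)=\min_{b\in\Gamma(x)}\ip pb,\qquad H^*=\min\{H,G\},$$
where $\Gamma(x)=\co g(x,\Omega)$. The theorem of \cite{Av} states that $\cW(\cC(M^*))$ is the solvability set of the $M^*$-approach problem in the transformed game.

We also need the velocities which the first player can produce against every $v$, as in Pontryagin's first method \cite{Pon}:
$$Z(x)=\bigcap_{v\in Q}\co f(x,P,v)=\{z:\ \ip pz\ge H(x,p)\ \ \forall p\in\R^n\}.$$
This set may be empty and may depend discontinuously on $x$. Put
$$\widehat H(x,q)=\inf_{z\in Z(x)}\ip qz,\qquad \inf\varnothing=+\infty .$$
Clearly $\widehat H\ge H$.

For a locally Lipschitz function $\sigma$, let $S_H^\tau\sigma(x)$ be the value of the game of duration $\tau$ which starts at $x$ and has terminal payoff $\sigma$. It is the infimum over nonanticipative strategies of the first player of the supremum over $v(\cdot)$ of $\sigma(x(\tau))$. The operators $S_G^\tau$ and $S_{H^*}^\tau$ are defined likewise. All three families are order preserving semigroups, and they commute with $\sigma\mapsto\min\{0,\sigma\}$. We use the following standard facts \cite{KS,Sub,ES,BCD,BE}, stated for $H$.
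\begin{itemize}
\item \emph{Level sets.} If $F=\{\sigma\le c\}$, then $\cW(M^*)[t]=\{S_H^{\vartheta-t}\sigma\le c\}$.
\item \emph{Comparison.} The function $w(\tau,x)=S_H^\tau\sigma(x)$ is a locally Lipschitz viscosity solution of $w_\tau=H(x,\nabla w)$. Let $V$ be a locally Lipschitz subsolution of $V_\tau\le H(x,\nabla V)+\eta$, that is, $a\le H(x,p)+\eta$ for all its supergradients $(a,p)$. Then $V(\tau,\cdot)\le S_H^{\tau-r}V(r,\cdot)+\eta(\tau-r)$ for $r\le\tau$. This also holds locally, in cones of dependence.
\item \emph{Hopf formulas.} Let $H$ be independent of $x$, and let $\ell_j$ be finitely many affine functions with gradients $q_j$. Then
$$S_H^\tau\big(\max_j\ell_j\big)=\max_\theta\Big[\sum_j\theta_j\ell_j+\tau H\Big(\sum_j\theta_jq_j\Big)\Big],$$
where $\theta_j\ge0$, $\sum\theta_j=1$. The same holds with $\min$ in place of both maxima.
\end{itemize}

\section{Main result}

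The inclusion $\cC(\cW(M^*))\subset\cW(\cC(M^*))$ always holds; see (\ref{easy}) below.

\begin{Th}\label{main}
Under assumptions 1--3 the following statements are equivalent.
\begin{enumerate}
\item $\cW(\cC(M^*))=\cC(\cW(M^*))$ for every closed $F\subset\R^n$.
\item For all $x,p,q\in\R^n$,
\begin{equation}\label{R}
\widehat H(x,q)>G(x,q)\quad\Longrightarrow\quad H^*(x,p+q)\ge H^*(x,p)+G(x,q).\tag{R}
\end{equation}
\item If $H(x,\cdot)$ is differentiable at $p$, $H(x,p)<G(x,p)$ and $\widehat H(x,q)>G(x,q)$, then $\ip{q}{\nabla_pH(x,p)}\ge G(x,q)$.
\end{enumerate}
\end{Th}

Statement 3 has a geometric meaning. Take a direction in which the game is faster than the auxiliary system. The optimal velocity for this direction must lie in every supporting half-space of $\Gamma(x)$ whose interior contains $Z(x)$.

For simple motions the same condition yields a more explicit formula.

\begin{Th}\label{simple}
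Let $f$ and $g$ be independent of $x$. Then (\ref{R}) holds if and only if, for every closed $F$,
$$\cW(\cC(M^*))=\cW(M^*)\cup\{(t,x):\ x\in F-(\vartheta-t)\co(Z\cup\Gamma)\}.$$
\end{Th}

Thus from each winning position either the auxiliary system is not needed, or the first player wins along a motion which does not depend on the opponent.

For $g\equiv0$ assumption 3 is automatic, and we obtain the criteria for announcing the moment of approach.

\begin{Cor}\label{cyl}
The equality
\begin{equation}\label{ann}
\cW(M)=\bigcup_{\xi\in[0,\vartheta]}\cW(\{\xi\}\times M[\xi])
\end{equation}
holds for every closed cylinder $M=[0,\vartheta]\times F$ if and only if the segment $[0,\nabla_pH(x,p)]$ meets $Z(x)$ whenever $H(x,\cdot)$ is differentiable and negative at $p$.
\end{Cor}

\begin{Cor}\label{all}
Equality (\ref{ann}) holds for every closed $M\subset[0,\vartheta]\times\R^n$ if and only if $H(x,\cdot)$ is concave for every $x$.
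\end{Cor}

All proofs are in Section 4. We first give three examples.

\medskip
\emph{A first player without control.} Let $f=f(x,v)$. Then $Z(x)$ is empty unless $f(x,Q)$ is a single point. So (\ref{ann}) holds for all closed cylinders exactly when, at each $x$, either $f(x,Q)$ is a point or $0\in\co f(x,Q)$. For instance, take $\dot x=v\in[1,2]$, $\vartheta=1$ and $F=\{0\}\cup[10,\infty)$. The position $(0,-1)$ belongs only to the left side of (\ref{ann}). All the sets $\cW(\{\xi\}\times F)[0]$ are nonempty here. Hence their nonemptiness, the proviso attached to this equality in \cite[Table III]{Chen}, is not by itself sufficient.

\medskip
\emph{A class of nonconcave games.} Suppose that every set $\co f(x,P,v)$ lies in the nonnegative orthant and contains the coordinate unit vectors. Then $Z(x)$ generates the orthant, and all gradients of $H(x,\cdot)$ lie in it. Statement 3 holds with $G=0$, so (\ref{ann}) is true for all closed cylinders. As an instance, let the second player choose between the triangles with vertices $(1,0),(0,1),(2,1)$ and $(1,0),(0,1),(1,2)$. Then $H(1,1)=1$, so the first player cannot stand still. Moreover $H(-1,-1)=-3<-2=H(-1,0)+H(0,-1)$, so $H$ is not concave and (\ref{ann}) fails for some moving target.

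\medskip
\emph{The dynamics of the sinking island problem} \cite{Av}. Here $\dot x_1=x_2$, $\dot x_2=h(u,v)$ with $x_1,x_2\in\R^3$, and $g=(\omega,0)$, $|\omega|\le1$. Put $H_0(p_2)=\max_v\min_u\ip{p_2}{h(u,v)}$. We claim that the order can be reversed for all $F$ exactly when $H_0$ is concave. If it is concave, then $\widehat H=H$ and $H^*$ is superadditive, which gives (\ref{R}). Conversely, fix $|x_2|>1$. The function $c(p_1)=\ip{p_1}{x_2}+|p_1|$ takes all real values, and $H-G=c(p_1)+H_0(p_2)$. Let $H_0$ be differentiable at $p_2$. By statement 3 with $q_2=p_2$, for every real $c$ the inequality $c+\widehat H_0(p_2)>0$ implies $c+H_0(p_2)\ge0$. Hence $H_0=\widehat H_0$.

\section{Some Properties of the Value Operators}

Put
$$T^\tau\sigma=\min_{0\le r\le\tau}S_G^rS_H^{\tau-r}\sigma .$$
Let $F=\{\sigma\le c\}$ and $\tau=\vartheta-t$. Then $\cC(\cW(M^*))[t]=\{T^\tau\sigma\le c\}$, and by \cite{Av} $\cW(\cC(M^*))[t]=\{S_{H^*}^\tau\sigma\le c\}$. Every closed set is a sublevel set of a Lipschitz function. Therefore statement 1 of Theorem \ref{main} is equivalent to
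\begin{equation}\label{id}
T^\tau\sigma=S_{H^*}^\tau\sigma\quad\text{for all locally Lipschitz }\sigma
\end{equation}
and all $\tau\in[0,\vartheta]$. Since $H^*\le H$ and $H^*\le G$, we always have
\begin{equation}\label{easy}
S_G^rS_H^s\sigma\ge S_{H^*}^{r+s}\sigma .
\end{equation}

We start with the sufficiency of (\ref{R}). Fix $\sigma$ and put $w(\tau,x)=S_H^\tau\sigma(x)$. A charge $\eta>0$ for the use of the auxiliary system will produce the strict inequality needed in (\ref{R}). Define
$$V^\eta(\tau,x)=\min_{0\le r\le\tau}\big[S_G^rS_H^{\tau-r}\sigma(x)+\eta r\big].$$
This function is locally Lipschitz, $V^\eta\le w$, and $V^\eta(0,\cdot)=\sigma$.

\begin{Lm}\label{pen}
The function $V=V^\eta$ is a subsolution of $V_\tau\le G(x,\nabla V)+\eta$. At each point of the open set $\{V<w\}$ where it is differentiable,
\begin{equation}\label{off}
V_\tau\le G(x,\nabla V)+\eta,\qquad \widehat H(x,\nabla V)>G(x,\nabla V).
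\end{equation}
\end{Lm}

\begin{proof}
The first assertion follows from the inequality $V(\tau,x)\le V(\tau-h,\mathcal G^h_\omega(x))+\eta h$, valid for all $\omega\in\Omega$ and $h\in[0,\tau]$.

Let $V$ be differentiable at $(\tau,x)$ and $V(\tau,x)<w(\tau,x)$. Then $V(\tau,x)=w(\tau-r,\Phi(x))+\eta r$, where $r>0$ and $\Phi$ is the time $r$ map of some slide control of the auxiliary system. Along the corresponding motion $x(\cdot)$ we have $V(\tau-h,x(h))\le V(\tau,x)-\eta h$ for $h\le r$. Hence $V_\tau\ge G(x,\nabla V)+\eta$.

By assumption 3 and approximation by piecewise constant controls, $\Phi$ maps each motion of the game to a motion with the same controls $u(\cdot),v(\cdot)$. Therefore
$$\tilde w(\tau',x'):=w(\tau'-r,\Phi(x'))=S_H^{\tau'-r}(\sigma\circ\Phi)(x'),\qquad \tau'\ge r .$$
Let $z\in Z(x)$. At almost every $(\tau',x')$ near $(\tau,x)$ with $\tau'>r$,
$$\tilde w_\tau=H(x',\nabla\tilde w)\le\ip{\nabla\tilde w}{z}+O(|x'-x|).$$
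We integrate along almost all lines of direction $(1,-z)$ and use continuity. This gives
$$V(\tau+h,x-hz)\le\tilde w(\tau+h,x-hz)+\eta r\le V(\tau,x)+O(h^2),\qquad h\downarrow0 .$$
So $V_\tau\le\ip{\nabla V}{z}$ for all $z\in Z(x)$, and $\widehat H(x,\nabla V)\ge V_\tau\ge G(x,\nabla V)+\eta$.
\end{proof}

Assume (\ref{R}). Taking $p=0$ we see that
\begin{equation}\label{p0}
\widehat H(x,q)>G(x,q)\quad\Longrightarrow\quad H(x,q)\ge G(x,q).
\end{equation}
When $Z(x)\ne\varnothing$ put $H^\sharp=H^*+\max\{\widehat H-G,0\}$. This function is Lipschitz and positively homogeneous in $p$. By (\ref{p0}) it equals $\widehat H$ where $\widehat H>G$. Elsewhere it equals $H^*=H$. In particular,
\begin{equation}\label{sharp}
H\le H^\sharp\le\widehat H,\qquad \min\{H^\sharp,G\}=H^* .
\end{equation}

\begin{Lm}\label{glue}
Assume (\ref{R}). Let $V\le w$ be a locally Lipschitz function which satisfies (\ref{off}) almost everywhere on $\mathcal O=\{V<w\}$. Let $(a,p_0)$ be a supergradient of $V$ at $(\tau_0,x_0)$, where $\tau_0>0$ and $Z(x_0)\neq\varnothing$. Then $a\le H^\sharp(x_0,p_0)+\eta$.
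\end{Lm}

\begin{proof}
We omit the argument $x_0$ in the Hamiltonians. Let $N$ be the cone of all $q$ such that $(x_0,q)$ lies in the closure of $\{(x,q'):\widehat H(x,q')>G(x,q')\}$. Let $L$ bound $|f|$ and $|g|$ at $x_0$. Consider the convex compact set
$$\Lambda=\{z:\ |z|\le L,\ \ \ip qz\ge G(q)\ \ \forall q\in N\}.$$
Since $H^*$ and $G$ are continuous, $H^*(p+\lambda q)\ge H^*(p)+\lambda G(q)$ for all $p$, $q\in N$ and $\lambda\ge0$. Thus all gradients of $H^*$ lie in $\Lambda$. Taking $p=0$ gives $H\ge G$ on $N$, so $Z(x_0)\subset\Lambda$.

Almost everywhere $\nabla H^\sharp$ coincides with $\nabla H^*$ or with $\nabla\widehat H\in Z(x_0)$, so it lies in $\Lambda$. Hence
$$H^\sharp(p)\le\lambda H^\sharp(p_0)+\max_{z\in\Lambda}\ip{p-\lambda p_0}{z}\qquad\text{for all }p\text{ and all }\lambda\ge0 .$$
Take the infimum over $\lambda$ and apply the minimax theorem. We find that the set $K=\{z\in\Lambda:\ip{p_0}{z}\le H^\sharp(p_0)\}$ is nonempty and that
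$$H(p)\le H^\sharp(p)\le\max_{z\in K}\ip pz\qquad\text{for all }p .$$

Fix $\varepsilon>0$. The gradients of $w$ and $V$ are locally bounded. Every limit of $\nabla V$ along points which satisfy (\ref{off}) and tend to $(\tau_0,x_0)$ belongs to $N$. Therefore, in a small neighbourhood of $(\tau_0,x_0)$,
\begin{itemize}
\item[(i)] $w$ is a subsolution of $w_\tau\le\max_{z\in K}\ip{\nabla w}{z}+\varepsilon$;
\item[(ii)] $V_\tau\le\ip{\nabla V}{z}+\eta+\varepsilon$ for all $z\in K$, almost everywhere on $\mathcal O$.
\end{itemize}
By (i) and local comparison, $w(\tau,x)\le\max_{z\in K}w(\tau-h,x+hz)+\varepsilon h$ for $(\tau,x)$ near $(\tau_0,x_0)$ and small $h$. Build Euler polygons from the maximizers and let $h\to0$ along a subsequence. We obtain a Lipschitz curve $y(\cdot)$ on a short segment, with $y(0)=x_0$ and $\dot y\in K$, such that $w(\tau_0-s,y(s))+\varepsilon s$ is nondecreasing.

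Put $\psi(s)=V(\tau_0-s,y(s))$. Mollification preserves the linear inequalities (ii) on compact subsets of $\mathcal O$. So $\psi'\ge-\eta-\varepsilon$ for almost all $s$ with $(\tau_0-s,y(s))\in\mathcal O$. For the remaining $s$ we have $\psi(s)=w(\tau_0-s,y(s))$, so $\psi'\ge-\varepsilon$ for almost all of them. Consequently
$$-(\eta+\varepsilon)s\le\psi(s)-\psi(0)\le-as+\ip{p_0}{y(s)-x_0}+o(s)\le(H^\sharp(p_0)-a)s+o(s).$$
It remains to divide by $s$, let $s\to0$, and then let $\varepsilon\to0$.
\end{proof}

\begin{Lm}\label{suff}
Condition (\ref{R}) implies (\ref{id}) for all $\tau\ge0$.
\end{Lm}

\begin{proof}
Let $(a,p)$ be a supergradient of $V^\eta$ at $(\tau,x)$, $\tau>0$. If $H(x,p)\ge G(x,p)$, then $a\le H^*(x,p)+\eta$ by Lemma \ref{pen}. Otherwise (\ref{p0}) gives $\widehat H(x,p)\le G(x,p)$. Then $Z(x)\ne\varnothing$ and $H^\sharp(x,p)=H^*(x,p)$, and the same inequality follows from Lemmas \ref{pen} and \ref{glue}. By comparison,
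$$T^\tau\sigma\le V^\eta(\tau,\cdot)\le S^\tau_{H^*}\sigma+\eta\tau .$$
Let $\eta\to0$ and use (\ref{easy}).
\end{proof}

We turn to necessity. In the next three lemmas $f$ and $g$ do not depend on $x$, and $L>0$ bounds $|f|$ and $|g|$.

\begin{Lm}\label{hull}
$\widehat H(q)$ is the supremum of $\sum\theta_jH(q_j)$ over all representations of $q$ as a convex combination $\sum\theta_jq_j$ of affinely independent vectors.
\end{Lm}

\begin{proof}
The supremum over all convex combinations is concave, positively homogeneous and not less than $H$. It has the same linear majorants as $H$, namely the elements of $Z$. Either it is identically $+\infty$, or it is finite and equals the infimum of these majorants. In both cases it equals $\widehat H$. For given $q_j$, the sum is maximal at a vertex of the polytope of admissible weights. At a vertex the vectors with nonzero weights are affinely independent.
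\end{proof}

The next lemma shows that a small violation of the inequality in (\ref{R}) is impossible. Its test target is the union of a half-space and a small half-ball.

\begin{Lm}\label{test}
Let (\ref{id}) hold for $\tau=1$. Suppose that $H(q)\ge G(q)=\ip qb$, where $b\in\Gamma$, and that
$$d=\ip pb-H^*(p)>0,\qquad \kappa=\frac{d}{4L|p|},\qquad 0\le\delta<\kappa\big(\widehat H(q)-G(q)\big).$$
If $H^*(p+\lambda q)\ge H^*(p)+\lambda(G(q)-\delta)$ for all $\lambda\ge0$, then the same is true with $0$ in place of $\delta$.
\end{Lm}

\begin{proof}
Note that $\kappa\le1/2$. By Lemma \ref{hull} there are a convex combination $q=\sum\theta_jq_j$ and numbers $k>\max|q_j|$, $\varepsilon\in(0,L\kappa)$ such that
\begin{equation}\label{gap}
\kappa\sum\theta_jH(q_j)-k\varepsilon\ge\kappa G(q)+\delta .
\end{equation}
Put
$$\alpha_\tau(x)=\ip px+d+\tau H^*(p),\qquad \beta_\tau(x)=\ip qx+\tau G(q),$$
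$$\chi(x)=\max\{\ip qx,\ k(|x|-\varepsilon)\},\qquad \sigma=\min\{0,\alpha_0,\chi\}.$$
Then $\alpha_1(-b)=\beta_1(-b)=0$. We claim that $T^1\sigma(-b)\ge0$.

The distance between $\{\alpha_0<0\}$ and $\{\chi<0\}$ exceeds $2L\kappa$. For $s\le\kappa$ the number $S_H^s\sigma(x)$ depends only on the values of $\sigma$ in the ball of radius $L\kappa$ about $x$, and this ball meets at most one of the two sets. Hence
$$S_H^s\sigma\ge\min\{0,\alpha_s,S_H^s\chi\}\ge\min\{0,\alpha_s,\beta_s\},\qquad 0\le s\le\kappa .$$
The operator $S_G^{1-s}$ commutes with minima, so $S_G^{1-s}S_H^s\sigma(-b)\ge0$ for these $s$.

Next, $\chi(x)\ge\ip{q_j}{x}-k\varepsilon$, whence $S_H^\kappa\chi(x)\ge\ip{q_j}x+\kappa H(q_j)-k\varepsilon$. Averaging over $j$ and using (\ref{gap}), we get $S_H^\kappa\chi\ge\beta_\kappa+\delta$. For $\kappa\le s\le1$ inequality (\ref{easy}) now gives
$$S_G^{1-s}S_H^s\sigma\ge\min\big\{0,\ S_{H^*}^{1-\kappa}\min\{\alpha_\kappa,\beta_\kappa+\delta\}\big\}.$$
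By the Hopf formula, the second entry on the right takes at $-b$ the value
$$\inf_{\lambda\ge0}\frac{\lambda\delta+(1-\kappa)\big[H^*(p+\lambda q)-H^*(p)-\lambda G(q)\big]}{1+\lambda}\ \ge0 .$$
This proves the claim.

Put $V^*(\tau,x)=S_{H^*}^\tau\sigma(x)$. By (\ref{id}), $V^*(1,-b)\ge0$. On the other hand, $V^*(\tau,x)\le\alpha_\tau(x)$ everywhere, and $V^*(\tau,x)\le\chi(x+\tau b)=\beta_\tau(x)$ near $(1,-b)$. So for each $\lambda\ge0$ the function $(\alpha+\lambda\beta)/(1+\lambda)$ touches $V^*$ from above at $(1,-b)$. As $V^*$ is a subsolution, $H^*(p)+\lambda G(q)\le H^*(p+\lambda q)$.
\end{proof}

\begin{Lm}\label{nec}
If (\ref{id}) holds for $\tau=1$, then (\ref{R}) holds.
\end{Lm}

\begin{proof}
Call a vector $q$ \emph{good} if $H^*(p+q)\ge H^*(p)+G(q)$ for all $p$. The good vectors form a closed cone. Let $\widehat H(q)>G(q)$, and choose $b\in\Gamma$ with $G(q)=\ip qb$. We must show that $q$ is good.

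\emph{Step 1: the case $H(q)\ge G(q)$.} Suppose that $q$ is not good. Then for some $p$ the nonpositive Lipschitz function
$$\varphi(\lambda)=H^*(p+\lambda q)-\ip{p+\lambda q}{b},\qquad\lambda\in\R,$$
fails to be nondecreasing. Shifting $p$ along $q$, we may assume that $\inf_{\lambda>0}\varphi(\lambda)<\varphi(0)<0$. If $Z=\varnothing$, Lemma \ref{test} applies with $\delta$ equal to a Lipschitz constant of $\varphi$, and we have a contradiction.

Let $z\in Z$. Since $\ip q{z-b}>0$, we have $\varphi(\lambda)\le\ip{p+\lambda q}{z-b}\to-\infty$ as $\lambda\to-\infty$. Since $H^*(q)=\ip qb$, we have $\varphi(\lambda)\ge-2L|p|$ for $\lambda\ge0$. For small $\delta>0$ the function $\varphi(\lambda)+\delta\lambda$ attains its minimum $m$ over $[0,\infty)$ at some $\lambda_2>0$, and $-2L|p|\le m<\varphi(0)$. Let $\lambda_1$ be the largest negative root of $\varphi(\lambda)+\delta\lambda=m$. Then
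$$\varphi(\lambda_1+\lambda)\ge\varphi(\lambda_1)-\delta\lambda\quad\text{for all }\lambda\ge0,\qquad\qquad\varphi(\lambda_2)<\varphi(\lambda_1).$$
As $\varphi(\lambda_1)\ge-2L|p|$, the root $\lambda_1$ stays bounded when $\delta\to0$. For the vector $p+\lambda_1q$ the number $d$ of Lemma \ref{test} is $-\varphi(\lambda_1)\ge-\varphi(0)-\delta|\lambda_1|$. So the corresponding $\kappa$ stays bounded away from zero, and the lemma applies for small $\delta$. It gives $\varphi(\lambda_2)\ge\varphi(\lambda_1)$, a contradiction.

\emph{Step 2: the general case.} Recall that $H^*\le G\le\ip{\cdot}{b}$. Consider the closed cones
$$E=\{p:H^*(p)=\ip pb\}\ \subset\ C=\{p:G(p)=\ip pb\}.$$
The cone $C$ is convex, and $H\ge G$ on $E$. By Lemma \ref{hull}, $q$ lies in a simplex $\Delta$ with vertices $q_j$ such that $I(q)>\ip qb$, where $I$ is the affine function on $\Delta$ with $I(q_j)=H(q_j)$. We claim that
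\begin{equation}\label{coE}
p\in C\cap\Delta,\quad I(p)\ge\ip pb\qquad\Longrightarrow\qquad p\in\co(E\cap\Delta).
\end{equation}
Take $\sigma(x)=\max_j\ip{q_j}x$. Then $S_H^s\sigma(x)\ge\ip px+sI(p)$, and so $T^1\sigma(x)\ge\ip p{x+b}$. Apply (\ref{id}) and the Hopf formula at $x=-b+\varepsilon e$, where $e\in\R^n$ and $\varepsilon>0$:
$$\max_{p'\in\Delta}\big[\varepsilon\ip{p'}e+H^*(p')-\ip{p'}b\big]\ge\varepsilon\ip pe .$$
Any limit point $p'$ of the maximizers as $\varepsilon\to0$ belongs to $E\cap\Delta$ and satisfies $\ip{p'}e\ge\ip pe$. Since $e$ is arbitrary, (\ref{coE}) follows.

The affine function $I-\ip\cdot b$ is positive at $q\in C\cap\Delta$. Hence it is positive at some extreme point $q^0$ of $C\cap\Delta$. By (\ref{coE}) and extremality, $q^0\in E$. Also $\widehat H(q^0)\ge I(q^0)>G(q^0)$, so $q^0$ is good by Step 1.

Now let $p\in E$ and $\varepsilon>0$. Since $q^0$ is good, $p+\varepsilon q^0\in E$. Moreover,
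$$\widehat H(p+\varepsilon q^0)\ge H(p)+\varepsilon\widehat H(q^0)>\ip{p+\varepsilon q^0}b=G(p+\varepsilon q^0).$$
By Step 1 the vector $p+\varepsilon q^0$ is good, and so is its limit $p$. Finally, by (\ref{coE}) the vector $q$ is a finite sum of elements of $E$. They are all good, and $G$ is additive on $C$. Therefore $q$ is good.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Statement 2 implies statement 1 by Lemma \ref{suff}.

Assume statement 1 and fix $x_0$. Magnify space about $x_0$, and time, by the factor $1/\varepsilon$. The systems become $f(x_0+\varepsilon x,u,v)$ and $g(x_0+\varepsilon x,\omega)$, and they satisfy (\ref{id}) for $\tau\le\vartheta/\varepsilon$. As $\varepsilon\to0$, their motions on $[0,1]$ converge to those of $f(x_0,u,v)$ and $g(x_0,\omega)$. The convergence is uniform in the controls and locally uniform in the initial point. So both sides of (\ref{id}) with $\tau=1$ converge, and Lemma \ref{nec} gives (\ref{R}) at $x_0$.

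To obtain statement 3 from statement 2, replace $q$ by $\lambda q$ and differentiate at $\lambda=0$. Conversely, assume statement 3 and let $\widehat H(x,q)>G(x,q)$. For almost every $p$, either $H<G$ and $\nabla_pH^*=\nabla_pH$, or $\nabla_pH^*=\nabla_pG\in\Gamma(x)$. In both cases $\ip q{\nabla_pH^*}\ge G(x,q)$, and integration gives (\ref{R}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{simple}]
Put $\rho(\tau,x)=\min\{\sigma(x+\tau z):z\in\co(Z\cup\Gamma)\}$. The formula of the theorem is equivalent to the identity $S_{H^*}^\tau\sigma=\min\{w,\rho\}$ for all $\sigma$ and $\tau\le\vartheta$. Since $S_H^s\sigma(x)\le\sigma(x+sz)$ for $z\in Z$, we always have
$$S_{H^*}^\tau\sigma\le T^\tau\sigma\le\min\{w,\rho\}.$$
So the formula implies (\ref{id}), and hence (\ref{R}).

Assume (\ref{R}). If $Z=\varnothing$, then $H^*=G$ by (\ref{p0}), and $S_{H^*}^\tau\sigma=\rho$. Let $Z\ne\varnothing$. The control system $\dot x\in Z$ is a game with Hamiltonian $\widehat H$ and the same set $Z$. Let $\rho^\eta\ge\rho$ be the function $V^\eta$ built for this game, and put $V=\min\{w,\rho^\eta\}$. On the set $\{V<w\}$ we have $V=\rho^\eta<S^\tau_{\widehat H}\sigma$, so (\ref{off}) holds there almost everywhere by Lemma \ref{pen}. By Lemma \ref{glue}, $V$ is a subsolution of $V_\tau\le H^\sharp(\nabla V)+\eta$.

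Every Lipschitz positively homogeneous function, in particular $H^\sharp$, is the Hamiltonian of a game with simple motions \cite[Section 5]{ES}. For $b\in\Gamma$ we have $V(r,x)\le\sigma(x+rb)+\eta r$. Comparison on $[r,\tau]$ gives $V(\tau,x)\le S_{H^\sharp}^{\tau-r}\sigma(x+rb)+\eta\tau$. Minimizing over $b$ and $r$ and letting $\eta\to0$, we get
$$\min\{w,\rho\}\le\min_{0\le r\le\tau}S_G^rS_{H^\sharp}^{\tau-r}\sigma .$$
By (\ref{sharp}), the game with Hamiltonian $H^\sharp$ has the same $Z$ and $H^*$ as the original one, so it satisfies (\ref{R}). By Lemma \ref{suff} the right side equals $S_{H^*}^\tau\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cyl}]
Take $g\equiv0$. As the game is autonomous, statement 1 of Theorem \ref{main} is equality (\ref{ann}) for cylinders. We compare statement 3 with the segment condition at a fixed $x$, using Euler's identity $\ip p{\nabla_pH}=H$. If $0\in Z$, both hold. If $Z=\varnothing$, both say that $H\ge0$.

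In the remaining case the convex cone $\R_+Z$ is closed, and $\{\widehat H>0\}$ is dense in its dual cone. So statement 3 says that, at each point of differentiability with $H(p)<0$, we have $\nabla_pH=\mu z$ for some $z\in Z$ and $\mu\ge0$. Then $0>H(p)=\mu\ip pz\ge\mu H(p)$, which forces $\mu\ge1$. This is the segment condition.
\end{proof}

\begin{proof}[Proof of Corollary \ref{all}]
Add a coordinate $x^0$ with $\dot x^0=1$. Approach from $(t,x^0,x)$ to the cylinder over a closed set $\tilde F\subset\R^{1+n}$ is approach from $(t,x)$ to $M=\{(\xi,y):(x^0+\xi-t,y)\in\tilde F\}$. Every closed $M$ arises in this way, so we may apply Corollary \ref{cyl} to the extended game. Its Hamiltonian $p^0+H(x,p)$ is negative for a suitable $p^0$, and its set of enforceable velocities is $\{1\}\times Z(x)$. The criterion becomes $\nabla_pH(x,p)\in Z(x)$ at all points of differentiability. By Euler's identity this is equivalent to $H=\widehat H$, that is, to concavity.
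\end{proof}

\end{document}
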